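# Wishart and Second-Order Gaussian Approximations for High Dimensional Spectral Estimates

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the largest deviation, over entries and Fourier frequencies, of the segment-averaged spectral density estimate of a $p$-dimensional stationary time series with sample size $T$ and window size $B$. The process may be nonlinear and non-Gaussian. We assume exponential-type tails, geometrically decaying functional dependence, and that at each frequency some component spectrum is bounded away from zero. Zhang and Zhang obtained a Gaussian approximation with error $(B/T)^{1/6}+B^{-1/6}$, up to logarithms. We prove that the error of the same approximation is at most $B/T+B^{-1/2}$. It is at most $B/T+1/B$ if the principal submatrices of the spectral density of size up to $\log^2(Tp)$ have eigenvalues bounded away from zero. Both rates are sharp in the worst case. We also show that a complex Wishart approximation replaces the term $B/T$ by $T^{-1/2}+(B/T)^N$ for any fixed $N$. All rates hold up to an unoptimized power of $\log(Tp)$ and of the dependence adjusted norm.**

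***Index Terms*—Complex Wishart distribution, Gaussian approximation, high dimensional time series, simultaneous inference, spectral density.**

## I. Introduction

Confidence bands and global tests for a spectral density matrix are calibrated by the distribution of a maximum over many entries and frequencies. Each entry is estimated from far fewer effective observations than the length of the series, so the accuracy of this calibration matters.

Let $X_t\in\mathbb R^p$ be a centered stationary process of the form $X_t=\mathcal G(\varepsilon_t,\varepsilon_{t-1},\ldots)$, where the $\varepsilon_t$ are i.i.d. With $\iota=\sqrt{-1}$ and $\Gamma(k)=\mathbb EX_kX_0^\top$, its spectral density is $F(\theta)=(2\pi)^{-1}\sum_k\Gamma(k)e^{-\iota k\theta}$. Let $B\ge4$ be an even divisor of $T$. Put $n=T/B$ and $\mathcal B_r=\{(r-1)B+1,\ldots,rB\}$. The segment-averaged estimate [2] is

$$\widehat F(\theta)=\frac1{2\pi T}\sum_{r=1}^n\Big(\sum_{t\in\mathcal B_r}X_te^{-\iota t\theta}\Big)\Big(\sum_{t\in\mathcal B_r}X_te^{-\iota t\theta}\Big)^H.$$

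In fixed dimension, maximum deviations of spectral estimates were studied in [5], [6], [7]. In high dimensions, [8] proved a Gaussian approximation for flat-top estimates under mixing, and [9] treated coherences. The closest work is that of Zhang and Zhang [1]. Their Theorem 4 approximates the maximum deviation of $\widehat F$ by a Gaussian maximum whose law depends only on $F$, with error $n^{-1/6}+B^{-1/6}$ up to logarithms.

For normalized sums of $n$ vectors with unrestricted covariance, Gaussian approximation over rectangles is now known at rate $n^{-1/2}$ up to logarithms. See [10], [11] for independent vectors and [12] for functional dependence. In general that rate cannot be improved, even for symmetric summands [10]. For $\widehat F$ it corresponds to $\sqrt{B/T}$, with a target covariance that is not determined by $F$. Errors near $1/n$ were obtained in [13] for independent vectors with Stein kernels and nondegenerate covariance; see also [14] for expansions of self-normalized sums.

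We show that the Gaussian approximation of [1] has error $1/n$, plus a term depending on $B$, up to logarithms. We then pass the barrier $1/n$ by using the complex Wishart law, the classical limit of averaged periodograms in fixed dimension [3]. Neither result requires $F(\theta)$ to be invertible or the observations to have a density.

The proofs use several known ideas. Differentiating Gaussian probabilities through the faces of a polytope follows [15], [16], [11]; the product case goes back to [17]. The recursive treatment of boundary layers is as in [18]. Iterated Stein expansions appear in [19], [13], and resampling identities in [20], [12]. Markov's polynomial inequality is applied to functions of low degree as in [21]. The cancellation of skewness on symmetric sets is classical [22].

Section II gives the assumptions and Section III the results. Section IV contains the proofs, and Section V concludes. The supporting lemmas are proved in the Appendix.

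We write $\|\cdot\|_q$ for the $L^q$ norm and $\mathbb E_0\zeta=\zeta-\mathbb E\zeta$. Put $\mathcal P_s=\mathbb E(\cdot|\mathcal F_s)-\mathbb E(\cdot|\mathcal F_{s-1})$, where $\mathcal F_s=(\varepsilon_s,\varepsilon_{s-1},\ldots)$. Coordinate vectors are $e_j$, the vector of ones is $\mathbf 1$, and vector inequalities are entrywise. The Frobenius norm is $|\cdot|_F$, and $|u|_\Omega=(u^\top\Omega u)^{1/2}$. Tensors are identified with multilinear forms, and $\langle\cdot,\cdot\rangle$ is their entrywise inner product. The standard normal density is $\phi$.

## II. Dependence Measures and Assumptions

Following [4], let $\delta_{t,q,j}$ be the $L^q$ norm of the change in $X_{tj}$ when $\varepsilon_0$ is replaced by an independent copy. We use the frequencies $\Theta=\{2\pi k/B:1\le k\le B/2-1\}$.

**Assumption 1.** *For some $\rho\in(0,1)$ and $\alpha\ge0$,*
$$\|X_\cdot\|_{\psi_\alpha}:=\max_j\,\sup_{q\ge2}\,\sup_{m\ge0}\,q^{-\alpha}\rho^{-m}\sum_{t\ge m}\delta_{t,q,j}<\infty .$$

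**Assumption 2.** *For some $c_1>0$, $\min_{\theta\in\Theta}\max_iF_{ii}(\theta)\ge c_1$.*

Assumption 1 is that of [1]. Assumption 2 is weaker than its counterpart there, which bounds every $F_{ii}$ from below. The third assumption of [1], on the cross-spectra, is not needed.

Let $\lambda\ge0$ be the smallest eigenvalue among all principal submatrices of $F(\theta)$, $\theta\in\Theta$, of size at most $\log^2(Tp)$. Define

$$\eta=\frac1{\lambda B+\sqrt B},\qquad \Lambda=(1\vee\|X_\cdot\|_{\psi_\alpha})\log(Tp).$$

We allow $\lambda=0$. Also, $\lambda$ can be of order one for singular $F$: if $F=I-\mathbf 1\mathbf 1^\top/p$ and $p\ge2\log^2(Tp)$, then $\lambda\ge1/2$.

## III. Simultaneous Inference of Spectral Density

### A. Wishart and Gaussian Approximation

For a family of matrices $A=(A(\theta))_{\theta\in\Theta}$, let $\mathcal M(A)$ be either of the two maxima considered in [1]:

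$$\max_{\theta,i,j}\big(|\mathrm{Re}A_{ij}(\theta)|\vee|\mathrm{Im}A_{ij}(\theta)|\big)\qquad\text{or}\qquad\max_{\theta,i,j}|A_{ij}(\theta)|.$$

All results hold for both. Put
$$\mathrm{dist}(A,A')=\sup_x|\mathbb P(\mathcal M(A)\le x)-\mathbb P(\mathcal M(A')\le x)|.$$

Let $Y_r^\circ(\theta)$, $1\le r\le n$, $\theta\in\Theta$, be independent circular complex normal vectors with covariance $F(\theta)$. Define

$$W=\sqrt n(\widehat F-\mathbb E\widehat F),\qquad W^\circ(\theta)=\frac1{\sqrt n}\sum_{r=1}^n\big(Y_r^\circ(\theta)Y_r^\circ(\theta)^H-F(\theta)\big).$$

Let $Z$ be the centered Gaussian family with the covariance of $W^\circ$. Its members are independent across frequencies, with $\mathbb EZ_{ij}\bar Z_{hl}=F_{ih}F_{lj}$ and $\mathbb EZ_{ij}Z_{hl}=F_{il}F_{hj}$. This is the Gaussian analogue used in [1].

**Theorem 1.** *Let Assumptions 1 and 2 hold and fix an integer $N\ge1$. There is a constant $\kappa$, depending only on $\alpha,\rho,c_1,N$, such that*

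$$\mathrm{dist}(W,W^\circ)\le\Lambda^\kappa\Big\{\eta+\frac1{\sqrt T}+\Big(\frac BT\Big)^N\Big\},\tag{1}$$

$$\mathrm{dist}(W,Z)\le\Lambda^\kappa\Big\{\eta+\frac BT\Big\}.\tag{2}$$

The bias of $\widehat F$ can be included.

**Corollary 2.** *Under the same assumptions, (1) and (2) hold for $W^\star=\sqrt n(\widehat F-F)$ in place of $W$, with $\eta$ replaced by $\eta(1+T/B^2)$.*

**Remark 1.** Suppose that $\|X_\cdot\|_{\psi_\alpha}$ is bounded and $p$ is at most polynomial in $T$. Omitting logarithms, the bounds compare as follows.

| Setting | Theorem 4 of [1] | Gaussian (2) | Wishart (1) |
|---|---|---|---|
| $B\asymp T^{1/2}$, $\lambda\asymp1$ | $T^{-1/12}$ | $T^{-1/2}$ | $T^{-1/2}$ |
| $B\asymp T^{2/3}$, any $\lambda$ | $T^{-1/18}$ | $T^{-1/3}$ | $T^{-1/3}$ |
| $B\asymp T^{9/10}$, any $\lambda$ | $T^{-1/60}$ | $T^{-1/10}$ | $T^{-9/20}$ |
| $B\asymp T^{9/10}$, $\lambda\asymp1$ | $T^{-1/60}$ | $T^{-1/10}$ | $T^{-1/2}$ |

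By Corollary 2, the last two columns also apply to $W^\star$. They therefore bound the size error of tests of a fully specified spectral density.

**Remark 2.** For bounded $\|X_\cdot\|_{\psi_\alpha}$ and $B\asymp T^c$ with $0<c<1$, Theorem 1 allows $\log p$ to be a small power of $T$. We have not optimized $\kappa$, and we claim no improvement when $\log p$ is close to the largest power of $T$ permitted in [1].

### B. Sharpness of the Rates

Consider three processes driven by i.i.d. centered innovations of variance one:

- (a) $X_t=\sqrt{2\pi}\,\varepsilon_t$, with normal $\varepsilon_t$;
- (b) $X_t=\sqrt{2\pi}\,\varepsilon_t$, with Laplace $\varepsilon_t$;
- (c) $X_t=\sqrt{2\pi}\,(\varepsilon_t,\varepsilon_{t-1})^\top$, with normal $\varepsilon_t$.

They satisfy Assumptions 1 and 2 with absolute constants. We have $\lambda=1$ in (a) and (b), and $F$ has rank one in (c). Let $d_a,d_b,d_c$ be the corresponding values of $\mathrm{dist}(W,Z)$.

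**Proposition 3.** *There are absolute constants $B_0,\kappa_0$ such that, for $B\ge B_0$,*

$$d_a\vee d_b\ge\frac{B/T+1/B}{\log^{\kappa_0}T},\qquad d_a\vee d_b\vee d_c\ge\frac{B/T+B^{-1/2}}{\log^{\kappa_0}T}.$$

*If also $B\wedge n\ge\log^{\kappa_0}T$, then $\mathrm{dist}(W,W^\circ)\ge B^{-1/2}/\log^{\kappa_0}T$ for process (c).*

Thus (2) is sharp up to logarithms, both for $\lambda\asymp1$ and for unrestricted $\lambda$. In the latter case (1) is also sharp when $B\asymp T^c$, $0<c<1$, and $N$ is large. Sharpness refers to our assumptions; process (c) is excluded by the third assumption of [1].

## IV. Proofs

Constants $C$ depend only on $\alpha,\rho,c_1,N$. We write $a\preceq b$ if $a\le\Lambda^Cb$. We write $\zeta=\mathcal O(a)$ if $\|\zeta\|_q\le(q\Lambda)^Ca$ for all $q\ge2$. Constant factors are absorbed because $\Lambda\ge\log4>1$. Such $\mathcal O$ bounds can be multiplied, and they survive conditional expectations and maxima over $\exp(\Lambda^C)$ variables.

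Put $L=\lceil16(8N+1)\log(Tp)\rceil$. If $\zeta=\mathcal O(a)$, the inequalities of Markov and Hölder with $q=L$ give, for every event $\mathcal A$,

$$\mathbb P(|\zeta|>\Lambda^Ca)\le e^{-L},\qquad\mathbb E|\zeta|1_{\mathcal A}\preceq a\{\mathbb P(\mathcal A)+e^{-L}\}.\tag{3}$$

For a positive definite $\Omega$, let $\mathcal U_s(\Omega)$ be the set of vectors with at most $s$ nonzero entries and $|u|_\Omega\le1$. *Sparse* means having at most $2L$ nonzero entries. Given a positive definite $d\times d$ matrix $\Sigma_*$, write $|u|_*=|u|_{\Sigma_*}$ and $\mathcal U=\mathcal U_{2L}(\Sigma_*)$. For a tensor $Q$ of order $k$, put
$$[Q]=\sup_{u_1,\ldots,u_k\in\mathcal U}|Q(u_1,\ldots,u_k)|.$$
A deterministic $Q$ is *$a$-small* if $Q=\sum_{l=1}^kQ_l$, where $|Q_l(u_1,\ldots,u_k)|\preceq a$ whenever $u_l$ is a coordinate vector and the other arguments lie in $\mathcal U$.

A function of independent innovations has *degree* at most $D$ if it is a finite sum of functions with all moments finite, each depending on at most $D$ innovations. Put $\Delta_s\zeta=\zeta-\zeta^{(s)}$, where $\zeta^{(s)}$ is computed with $\varepsilon_s$ replaced by an independent copy $\varepsilon_s'$.

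Let $d\le(Tp)^3$ and $T^{-1/2}\le\delta\le1$. We call $V\in\mathbb R^d$ *admissible* for $(\Sigma_*,\delta)$ if the following hold for some sequence of independent innovations.

- (V0) $|u|_*\ge\delta|u|_2$ for all $u$, and $1\preceq|e_j|_*\preceq1$ for all $j$.
- (V1) $V=n^{-1/2}\sum_{r=1}^n\xi_r$, where $\xi_r$ is centered, depends only on the innovations in $\mathcal B_{r-1}\cup\mathcal B_r$, and has entries of degree $\preceq1$.
- (V2) $u\cdot\xi_r=\mathcal O(|u|_*)$ for sparse $u$.
- (V3) $\Delta_sV_j=\mathcal O(\delta)$ for all $s,j$.
- (V4) $\beta=\mathrm{Cov}(V)-\Sigma_*$ is $\delta$-small.

Let $\epsilon=\Lambda^{C_1}\delta$ with a large constant $C_1$. Let $\Psi_0$ be the distribution function of $N(0,\Sigma_*+\epsilon^2I)$, and let $G\sim N(0,\Sigma_*)$ be independent of $V$. Lemma 7 in the Appendix approximates $\mathbb P(V\le b)$ by

$$\mathcal E_V(b)=\sum_{k=0}^{8N}\frac{(-1)^k}{k!}\big\langle\mathbb E(V+\iota G)^{\otimes k},\nabla^k\Psi_0(b)\big\rangle.\tag{4}$$

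### A. Proofs of Results in Section III-A

*Proof of Theorem 1.* Let $X_{t,m}=\mathbb E(X_t|\varepsilon_{t-m},\ldots,\varepsilon_t)$. The $j$th entry of $X_{t,m}-X_{t,m-1}$ has $L^q$ norm at most $\delta_{m,q,j}$. Hence, entrywise,

$$X_t=\mathcal O(1),\qquad X_t-X_{t,m}=\mathcal O(\rho^m),\qquad|\Gamma_{ij}(k)|\preceq\rho^{|k|}.\tag{5}$$

In particular $\lambda\preceq1$ and $1/B\preceq\eta$. Put $\delta=\eta+T^{-1/2}$. Since $T^{-1/2}\le1/B+1/n$, we have $\delta\preceq\eta+1/n$.

Both claims are trivial unless $\delta$ is below any prescribed negative power of $\Lambda$. We may therefore assume that $\epsilon\le1$, that $4L\le\log^2(Tp)$, and that $m:=\lceil4\log T/\log(1/\rho)\rceil\le B$.

*Step 1: reduction to orthants.* Use indices $j=(\theta,i,h,\varphi)$. The angle $\varphi\in[0,2\pi)$ is a multiple of $\pi/2$ for the first choice of $\mathcal M$, and of $\pi/(2T)$ for the second. There are at most $(Tp)^3$ indices. Put $A_{[j]}=\mathrm{Re}(e^{-\iota\varphi}A_{ih}(\theta))$. Then
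$$\cos(\pi/4T)\,\mathcal M(A)\le\max_jA_{[j]}\le\mathcal M(A).$$

Let $y_r$ list the real and imaginary parts of
$$Y_r(\theta)=(2\pi B)^{-1/2}\sum_{t\in\mathcal B_r}X_{t,m}e^{-\iota t\theta},\qquad\theta\in\Theta,$$
and form $y_r^\circ$ from $Y_r^\circ$ in the same way. We have $(Y_rY_r^H)_{[j]}=y_r^\top U_jy_r$, where $U_j$ is symmetric, has bounded entries and involves at most four coordinates. Put $U_u=\sum_ju_jU_j$ and

$$V_j=n^{-1/2}\sum_r\mathbb E_0(y_r^\top U_jy_r),\qquad V_j^\circ=W^\circ_{[j]},\qquad V_j^Z=Z_{[j]}.$$

Define $\Sigma_*$ by

$$|u|_*^2=\mathrm{Var}(u\cdot V^\circ)+B^{-1}|U_u|_F^2+\delta^2|u|_2^2.\tag{6}$$

By Lemma 8, all three vectors satisfy (V0)–(V4), except possibly the lower bound on $|e_j|_*$. In particular their $j$th coordinates are $\mathcal O(|e_j|_*)$. With (5), this gives $\mathcal M(W)-\max_jV_j=\mathcal O(T^{-2})$, and likewise for $W^\circ$ and $Z$.

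Put $x_0=c_1/4$, and delete every index with $|e_j|_*<\Lambda^{-C}$. For large $C$, (3) shows that all deleted coordinates are at most $x_0/4$ in absolute value, except with probability $e^{-L}$. By Assumption 2 some indices remain. The shortened vectors, for which we keep the same names, are admissible. Lemma 7 and its Lipschitz bound give

$$\sup_{x\ge x_0}|\mathbb P(\mathcal M(W)\le x)-\mathcal E_V(x\mathbf 1)|\preceq\delta+n^{-N}.\tag{7}$$

The same holds for $(W^\circ,V^\circ)$ and $(Z,V^Z)$, with the same $\Psi_0$.

*Step 2: comparison of the expansions.* Let $\mathcal K_i(V)$ be the $i$th cumulant tensor. The $\xi_r$ are 1-dependent, so (V2) gives $[\beta]\preceq1$ and $[\mathcal K_i(V)]\preceq n^{1-i/2}$.

The tensor $\mathbb E(V+\iota G)^{\otimes k}$ is a sum of tensor products indexed by the partitions of $\{1,\ldots,k\}$. A part of size one contributes $0$, a part of size two contributes $\beta$, and a part of size $i\ge3$ contributes $\mathcal K_i(V)$.

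Let $\mathcal E_V'$ be (4) with all partitions containing a pair removed. By (V4) and Lemma 7(i), $|\mathcal E_V-\mathcal E_V'|\preceq\delta$, and likewise for the other two vectors. By Lemma 9, $\mathcal K_i(V)-\mathcal K_i(V^\circ)$ is $T^{-1/2}$-small for $3\le i\le8N$. Replacing one factor at a time and using Lemma 7(i), we obtain $|\mathcal E'_V-\mathcal E'_{V^\circ}|\preceq T^{-1/2}$. This proves (1) on $x\ge x_0$.

Next, $\mathcal E'_{V^Z}=\Psi_0$, while
$$\big|\mathcal E'_V-\Psi_0+\tfrac16\langle\mathcal K_3(V),\nabla^3\Psi_0\rangle\big|\preceq1/n.$$
Let $\mathcal R$ be the permutation of indices induced by $\varphi\mapsto\varphi+\pi$ modulo $2\pi$. It preserves the norm (6), the retained indices and $\mathbf 1$. Hence it preserves every tensor $\nabla^k\Psi_0(x\mathbf 1)$. Since $\mathcal RV=-V$, it changes the sign of $\mathcal K_3(V)$. The cubic term therefore vanishes at $x\mathbf 1$, which proves (2) on $x\ge x_0$.

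*Step 3: small thresholds.* At each frequency choose $i$ with $F_{ii}(\theta)\ge c_1$. Standardized gamma and normal densities are bounded by one. So each of $|W^\circ_{ii}(\theta)|$ and $|Z_{ii}(\theta)|$ is at most $x_0$ with probability at most $1/2$. By independence across frequencies, the distribution functions of $\mathcal M(W^\circ)$ and $\mathcal M(Z)$ at $x_0$ are at most $2^{1-B/2}\preceq\eta$. Monotonicity and the bounds at $x_0$ now cover $x<x_0$. □

*Proof of Corollary 2.* Put $\mu_j=\sqrt n(\mathbb Ey_1^\top U_jy_1-F_{[j]})$. Lemma 8 gives $|\mu|_\infty\preceq\sqrt n/B$ and $[\mu]\preceq\sqrt n\eta$. Since $|\mu|_\infty^2\preceq\eta T/B^2$, we may assume $|\mu|_\infty\le x_0/4$. Step 1 then yields (7) for $W^\star$, with $\mathcal E_V(x\mathbf 1-\mu)$ as the approximation.

By Lemma 7(i), $\mathcal E'_V-\Psi_0$ has Lipschitz constant $\preceq n^{-1/2}$ in $|\cdot|_\infty$. The shift by $\mu$ thus changes it by $\preceq1/B$. Since $\mathcal R\mu=-\mu$, we have $\mu\cdot\nabla\Psi_0(x\mathbf 1)=0$. Taylor's formula and Lemma 7(i) give
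$$|\Psi_0(x\mathbf 1-\mu)-\Psi_0(x\mathbf 1)|\preceq|\mu|_\infty[\mu]\preceq\eta T/B^2.$$
Steps 2 and 3 complete the proof. □

### B. Proofs of Results in Section III-B

*Proof of Proposition 3.* Here $\Lambda\asymp\log T$. Put $J=B/2-1$, let $Z_0$ be standard normal and independent of $Z$, and choose $x$ with $\mathbb P(|Z_0|>x)=1/J$. Taking $B_0$ large makes $x$ as large as needed. For $0\le a\le1$,

$$(1-1/J)^J-(1-(1+a)/J)^J\ge ca,\tag{8}$$

with an absolute constant $c>0$.

*Process (a).* The $W(\theta)$ are i.i.d. standardized gamma variables of shape $n$. By Stirling's formula their density is $f(z)=\phi(z)e^{g(z)-\vartheta}$, where $0\le\vartheta\le1/(12n)$ and, for $w=z/\sqrt n>-1$,
$$g(z)=n\{\log(1+w)-w+w^2/2\}-\log(1+w).$$

Let $z\ge x$. If $z^3\ge24\sqrt n$, then $g(z)\ge z^2w/(3+3w)-\log(1+w)\ge2$. Otherwise $w\le24/z^2$. In that case the even part of $g$ is at least $-z^4/(2n)$ and its odd part is at least $z^3/(4\sqrt n)$, so
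$$\frac{f(z)+f(-z)}{2\phi(z)}\ge\Big(1-\frac{z^4}n\Big)\Big(1+\frac{z^6}{32n}\Big).$$
In both cases $f(z)+f(-z)\ge2\phi(z)(1+1/n)$. By (8), $d_a\ge c/n$.

*Process (b).* Now $\mathrm{Cov}(W(\theta),W(\theta'))=1\{\theta=\theta'\}+3/B$. Take $V=(\pm W(\theta))_\theta$, $\delta=T^{-1/2}$ and $\Sigma_*=\mathrm{Cov}(V)+\delta^2I$. If $u\cdot V=\sum_\theta a_\theta W(\theta)$, then $|u|_*\ge|a|_2$ and $u\cdot\xi_r=\mathcal O(|a|_1)$. This gives (V2). Conditions (V0) and (V4) are immediate, and (V1) and (V3) hold as in Lemma 8.

So $V$ is admissible, as is the Gaussian vector with the same covariance. Lemma 7 and the symmetry argument of Step 2 give
$$\Big|\mathbb P(\mathcal M(W)\le x)-\mathbb P\big(\max_\theta|Z(\theta)+\sqrt{3/B}\,Z_0|\le x\big)\Big|\preceq n^{-1}+T^{-1/2}.$$
For $x\ge2$ and $|a|\le1$,
$$\mathbb P(|Z_0+a|>x)=e^{-a^2/2}\,\mathbb E[\cosh(aZ_0);|Z_0|>x]\ge(1+a^2/2)/J.$$
The left side increases with $|a|$. Hence (8) gives $d_b\ge c'/B-\Lambda^C(n^{-1}+T^{-1/2})$ with $c'>0$. Use this bound when $n/B$ exceeds a large power of $\Lambda$, and $d_a\ge c/n$ otherwise. The first assertion follows.

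*Process (c).* If $B\wedge n$ is below a fixed power of $\Lambda$, the second assertion follows from the first. So assume that $B\wedge n$ exceeds a large power of $\Lambda$.

Put $M_i=\max_\theta|W_{ii}(\theta)|$. Since $F$ has rank one and unit diagonal, $\mathcal M(W^\circ)$ has the law of $M_1$, and $\mathcal M(Z)$ has the same law as in (a). Therefore

$$d_a+d_c\ge\mathrm{dist}(W,W^\circ)\ge\sup_z\mathbb P(M_1\le z<M_2).\tag{9}$$

Let $g_r=\varepsilon_{rB}$ and $A_r(\theta)=B^{-1/2}\sum_{t\in\mathcal B_r\setminus\{rB\}}\varepsilon_te^{-\iota t\theta}$. These two families are independent. With $W'=n^{-1/2}\sum_r\mathbb E_0|A_r|^2$, we have, uniformly in $\theta$,
$$W_{ii}=W'+2T^{-1/2}\sum_rg_{r+1-i}\,\mathrm{Re}A_r+\mathcal O(1/B)=W'+\mathcal O(B^{-1/2}).$$

For $|z|\le\sqrt n/2$ we have $|(\log f)'(z)|\le2+2|z|$. The hazard rate of $|W_{11}(\theta)|$ is thus at most $C(1+z)$ on $[0,\sqrt n/2-1]$. Also $M_1=\mathcal O(1)$. Condition on the second largest of the i.i.d. variables $|W_{11}(\theta)|$. The largest then exceeds it by at least $B^{-1/4}$, except with overall probability $\preceq B^{-1/4}$.

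Consequently, with probability close to one, the maximizer $\theta^*$ of $|W'|$ also maximizes $|W_{11}|$, and $W'(\theta^*)$ and $W_{11}(\theta^*)$ have the same sign $\varsigma$. On that event
$$M_2-M_1\ge2\varsigma T^{-1/2}\sum_r(g_{r-1}-g_r)\,\mathrm{Re}A_r(\theta^*)+\mathcal O(1/B).$$
Given $(A_r)$, the first term on the right is centered normal. Its variance is at least
$$\frac4T\min_\theta\sum_{r<n}(\mathrm{Re}A_{r+1}-\mathrm{Re}A_r)^2=\frac4B\Big(1-\frac2B+\mathcal O(n^{-1/2})\Big).$$
So, with probability at least $1/4$, both $M_1\le\Lambda^C$ and $M_2-M_1\ge B^{-1/2}/4$. Integrating $\mathbb P(M_1\le z<M_2)$ over $z\in[0,\Lambda^C+1]$ shows that the supremum in (9) is $\succeq B^{-1/2}$. □

## V. Conclusion

Under Assumptions 1 and 2, the Gaussian approximation of [1] has error at most $B/T+\eta$, up to a power of $\Lambda$. The term $B/T$ is unavoidable for that approximation. A Wishart approximation based on the same spectral density reduces it to $T^{-1/2}+(B/T)^N$. We have not determined the best logarithmic powers, the optimal dependence on intermediate values of $\lambda$, or the effect of estimating $F$ in the critical values.

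## VI. Appendix

We use the following published inequalities, with $q\ge2$.

- *Burkholder* [23]. Martingale differences satisfy $\|(\sum\zeta_s^2)^{1/2}\|_q\le Cq\|\sum\zeta_s\|_q$.
- *Rosenthal* [24]. Independent centered variables satisfy $\|\sum\zeta_s\|_q\le Cq\{(\sum\mathbb E\zeta_s^2)^{1/2}+\|\max|\zeta_s|\|_q\}$. Splitting into residue classes extends this to $m$-dependent variables with an extra factor $m+1$.
- *Brascamp–Lieb* [25]. The law $N(0,\Omega)$, conditioned on a convex set of positive probability, has covariance at most $\Omega$.
- *Nazarov* [26]. The distribution function $\Psi$ of a nondegenerate $N(0,\Omega)$ on $\mathbb R^d$ satisfies $\sum_j\Omega_{jj}^{1/2}\partial_j\Psi\le\sqrt{2\log d}+2$.

### A. Derivatives of Gaussian Distribution Functions

In this subsection $G\sim N(0,\Omega)$ is nondegenerate in $\mathbb R^d$, with distribution function $\Psi$. Put $\omega_j=\Omega_{jj}^{1/2}$, $f_j=\omega_j\partial_j\Psi$ and $\tau=1+1/L$. Let $\chi\ge1$ satisfy $\Omega_{jj}(\Omega^{-1})_{jj}\le\chi^2$ for all $j$. Define
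$$\mathcal Y_s=\{y:\ u\cdot y\le1/(6L)\text{ for all }u\in\mathcal U_s(\Omega)\}.$$

For an index set $S$, let $\Pi_S$ be the $|\cdot|_\Omega$-orthogonal projection onto the vectors supported in $S$. Then $w_j(S)=|e_j-\Pi_Se_j|_\Omega\le\omega_j$ is the conditional standard deviation of $G_j$ given $G_S$.

Put $J_jb=(b_i-\Omega_{ij}b_j/\Omega_{jj})_{i\ne j}$, and let $\Psi_j$ be the distribution function of $J_jG$, with $\Psi_j=1$ if $d=1$. Then

$$f_j(b)=\phi(b_j/\omega_j)\,\Psi_j(J_jb).\tag{10}$$

The inverse covariance of $J_jG$ is a submatrix of $\Omega^{-1}$, so the same $\chi$ is valid for $J_jG$.

**Lemma 4.** *For every $b$ the following hold.*

*(i) Fix $C_0$. If $1\le a\le1+C_0/L$ and $|y|_{\Omega^{-1}}\le C_0/\sqrt L$, then $g(b)\le Cg(ab+y)+e^{-L}$ for $g=\Psi$ and $g=f_j$, with $C$ depending on $C_0$. Moreover $f_j\le C\chi\Psi^{1/2}$.*

*(ii) $\Psi(b+y)\le C\Psi(\tau b)+e^{-L}$ for $y\in\mathcal Y_{L+1}$.*

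*(iii) Some $S$ with $|S|\le L$ satisfies*
$$\sum_jw_j(S)f_j(b)/\omega_j\le CL\{\Psi(\tau b)+d\chi e^{-L/2}\}.$$

*Proof.* Put $\psi=(-2\log\Psi)^{1/2}$ and $\mu=\mathbb E(G|G\le b)$. Jensen's inequality gives $e^{u\cdot\mu}\le e^{|u|_\Omega^2/2}/\Psi(b)$ for all $u$, so $|\mu|_{\Omega^{-1}}\le\psi(b)$. Differentiating the Gaussian density under translations and dilations gives
$$\nabla\log\Psi=-\Omega^{-1}\mu,\qquad b\cdot\nabla\log\Psi=d-\mathbb E(|G|_{\Omega^{-1}}^2\,|\,G\le b)\ge-\psi^2,$$
where the inequality uses Brascamp–Lieb. Hence $f_j\le\chi\psi\Psi\le C\chi\Psi^{1/2}$, and
$$\psi(ab+y)\le a\psi(b)+|y|_{\Omega^{-1}}\qquad(a\ge1).$$
Apply the last inequality to $\Psi_j$ in (10). Minkowski's inequality then shows that it also holds for $\{-2\log(\sqrt{2\pi}f_j)\}^{1/2}$. If $g(b)\ge e^{-L}$, the relevant square root is at most $\sqrt{2L}$, so its square increases by at most a constant. This proves (i).

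We next claim that

$$\Psi(b)\ge e^{-L}\ \Longrightarrow\ \text{for some }|S|\le L,\quad w_j(S)\le3(b_j-\mu_j)\ \text{ for all }j.\tag{11}$$

Start with $S=\emptyset$ and keep adding an index that violates the inequality. Suppose $j_1,\ldots,j_k$ have been added, with conditional standard deviations $s_1,\ldots,s_k$ at their times of selection. The joint density of these coordinates is at most $\prod_i(\sqrt{2\pi}s_i)^{-1}$. By Jensen's inequality,
$$e^{-k}\le\mathbb E\Big[\exp\Big(-\sum_i\frac{3(b_{j_i}-G_{j_i})}{s_i}\Big)\,\Big|\,G\le b\Big]\le e^L(3\sqrt{2\pi})^{-k}\le e^{L-2k}.$$
Thus $k\le L$, which proves (11).

For (ii), put $b'=b+y$ and assume $\Psi(b')\ge e^{-L}$. Take the $\mu$ and $S$ belonging to $b'$, and put $y'=\Pi_S^\top y$. Then $|y'|_{\Omega^{-1}}\le1/(6L)$ and
$$|(y-y')_j|\le w_j(S)/(6L)\le(b_j'-\mu_j)/(2L).$$
Hence $\tau b\ge b'+\mu/L-\tau y'$. Monotonicity and (i) give (ii).

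For (iii), if $\Psi(b)<e^{-L}$, take $S=\emptyset$ and use $f_j\le C\chi\Psi^{1/2}$. Otherwise take $S$ from (11). By (i), the sum is at most
$$CL\int_0^{1/L}\sum_j(b_j-\mu_j)\,\partial_j\Psi(b+x(b-\mu))\,dx+de^{-L}\le CL\,\Psi(\tau b-\mu/L)+de^{-L}.$$
One more application of (i) removes the shift $\mu/L$. □

A *representation* of a tensor-valued function of $y$ is a finite sum $\sum_ic_i(y)A_i$, in which each $A_i$ is a tensor product of vectors that do not depend on $y$. Its *mass* is $\sum_i\sup_y|c_i(y)|$.

**Lemma 5.** *Let $1\le k<L$ and $(d\chi)^k\le e^{L/4}$. For every $b$, the function $\nabla^k\Psi(b+\cdot)$ has a representation on $\mathcal Y_{2L}$ by tensors $(e_j/\omega_j)\otimes u_2\otimes\cdots\otimes u_k$ with $u_l\in\mathcal U_{2L}(\Omega)$. Its mass is at most*
$$L^C\Big(1\big\{|\min_jb_j/\omega_j|\le\sqrt{2L}\big\}+e^{-L/4}\Big),$$
*where $C$ depends only on $k$.*

*Proof.* We first prove the following by induction on $k\ge0$, for all covariance matrices at once. On $\mathcal Y_{L+k+1}$, the function $\nabla^k\Psi(b+\cdot)$ has a representation with all factors in $\mathcal U_{L+k+1}(\Omega)$ and mass at most

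$$L^C\{\Psi(\tau^{k+1}b)+(d\chi)^ke^{-L/2}\}.\tag{12}$$

The case $k=0$ is Lemma 4(ii). Assume the claim for all orders below $k$, and differentiate (10) by Leibniz's rule.

Derivatives of $\phi$ produce factors $e_j/\omega_j$. Since $|y_j|/\omega_j\le1/(6L)$, we have
$$|\phi^{(i)}((b_j+y_j)/\omega_j)|\le L^C\{\phi(\tau^kb_j/\omega_j)+e^{-L}\},\qquad i<k,$$
as one sees by treating $|b_j|/\omega_j\le3\sqrt L$ and its complement separately.

Derivatives of $\Psi_j$ are covered by the induction hypothesis. Indeed, $J_j^\top$ preserves the respective covariance norms and enlarges supports by at most one index. Lemma 4(i) raises lower powers of $\tau$ to $\tau^k$. Thus $\nabla^{k-1}f_j(b+\cdot)$ has a representation with factors in $\mathcal U_{L+k+1}(\Omega)$ and mass at most

$$L^C\{f_j(\tau^kb)+(d\chi)^{k-1}e^{-L/2}\}.\tag{13}$$

Take $S$ from Lemma 4(iii) at the point $\tau^kb$, and write $\Pi=\Pi_S$. Apply to $\nabla^k\Psi$ the identity
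$$I^{\otimes k}=\Pi^{\otimes k}+\sum_{l=1}^k\Pi^{\otimes(l-1)}\otimes(I-\Pi)\otimes I^{\otimes(k-l)}.$$
In the $l$th term of the sum, use

$$\nabla^k\Psi=\sum_j(e_j/\omega_j)\otimes\nabla^{k-1}f_j,\tag{14}$$

with $e_j$ moved to slot $l$ by symmetry. The vector $(I-\Pi)e_j$ has norm $w_j(S)$ and at most $L+1$ nonzero entries. Also, $\Pi$ maps every factor into $\mathcal U_L(\Omega)$. By (13) and Lemma 4(iii), these terms have mass at most (12).

Expand the remaining term $\Pi^{\otimes k}\nabla^k\Psi(b+y)$ in a $|\cdot|_\Omega$-orthonormal basis $(a_i)$ of the vectors supported in $S$. There are at most $L^k$ coefficients. Differentiating
$$\Psi(x+\Omega a)=\mathbb E\big[1\{G\le x\}e^{-a\cdot G-|a|_\Omega^2/2}\big]$$
in $a$ shows that each coefficient equals $\pm\mathbb E[1\{G\le b+y\}H]$. Here $H$ is a Hermite polynomial of degree $k$ in the standard normal variables $a_i\cdot G$. Hölder's inequality with exponent $L$ bounds it by $L^C\{\Psi(b+y)+e^{-L}\}$. Parts (ii) and (i) of Lemma 4 complete the induction.

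Finally, (13) and (14) give a representation of the required form with mass at most $L^C\{\sum_jf_j(\tau^kb)+e^{-L/4}\}$. Nazarov's inequality bounds the sum by $L^C$. If $\min_jb_j/\omega_j>\sqrt{2L}$, each summand is at most $e^{-L}$. If $\min_jb_j/\omega_j<-\sqrt{2L}$, then $\Psi(\tau^kb)\le e^{-L}$, so each summand is at most $C\chi e^{-L/2}$. □

### B. An Expansion for Admissible Vectors

**Lemma 6.** *If $\zeta$ has degree at most $D$ and $q\ge2$, then*
$$\Big\|\Big(\sum_s(\Delta_s\zeta)^2\Big)^{1/2}\Big\|_q\le4D^2\|\zeta\|_q.$$

*Proof.* Fix an index set $A$. Replace each $\varepsilon_s$, $s\in A$, by $\varepsilon_s'$ independently with probability $x$. Let $P(x)$ be the resulting value of $\zeta$, averaged over these choices only. This is an $L^q$-valued polynomial of degree at most $D$. It satisfies $\|P(x)\|_q\le\|\zeta\|_q$ on $[0,1]$ and $P'(0)=-\sum_{s\in A}\Delta_s\zeta$.

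Markov's polynomial inequality $|P'(0)|\le2D^2\max_{[0,1]}|P|$ extends to $L^q$ by duality. Hence $\|\sum_s\pm\Delta_s\zeta\|_q\le4D^2\|\zeta\|_q$ for every choice of signs. Average the $q$th power over random signs and apply Jensen's inequality. □

**Lemma 7.** *Let $V$ be admissible, let $C_1$ be sufficiently large, and suppose $\epsilon=\Lambda^{C_1}\delta\le1$. Uniformly in $b$, for derivatives of order at most $8N+1$:*

*(i) $|\langle Q,\nabla^k\Psi_0(b)\rangle|\preceq[Q]$. If $Q'$ is $a$-small, then $|\langle Q'\otimes Q,\nabla^k\Psi_0(b)\rangle|\preceq a[Q]$.*

*(ii) $|\mathcal E_V(b)-\mathcal E_V(b')|\preceq|b-b'|_\infty$.*

*(iii) $\varrho:=\sup_b|\mathbb P(V\le b)-\mathcal E_V(b)|\preceq\delta+n^{-N}$.*

*Proof.* Until the last line, no implied constant depends on $C_1$. For $0\le v\le1$ put
$$\Omega=(1-v^2)\Sigma_*+\epsilon^2I,\qquad\sigma^2=1-v^2+\epsilon^2.$$
By (V0), $\sigma\preceq\omega_j\preceq\sigma$, and $\sigma|u|_*\preceq|u|_\Omega$ for sparse $u$. For large $C_1$ we can take $\chi=T$, so Lemma 5 applies.

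With $v=0$, Lemma 5 gives (i), because the symmetry of $\nabla^k\Psi_0$ lets us put the coordinate factor in any slot. By Rosenthal's inequality, $u\cdot V=\mathcal O(1)$ on $\mathcal U$. A vector $y$ is $|y|_\infty$-small, so (ii) follows from (i). We also get $\varrho\preceq1$. It remains to prove (iii).

*Step 1: a family of random tensors.* The supremum over $\mathcal U^k$ of the norm of a multilinear map is at most $2^k$ times its maximum over $1/2$-nets. These nets can be chosen with at most $(5d)^{2L}$ points. Uniform pointwise $\mathcal O$ bounds therefore pass to such suprema. In particular $[V]=\mathcal O(1)$.

If $Q$ has entries of degree $\preceq1$ and $[Q]=\mathcal O(a)$, then Lemma 6 gives
$$\mathsf S(Q):=\sup_{u_l\in\mathcal U}\Big(\sum_s\Delta_sQ(u_1,\ldots,u_k)^2\Big)^{1/2}=\mathcal O(a).$$

Put $D_s=\mathcal P_sV=\mathbb E(\Delta_sV|\mathcal F_s)$. By (V3), $\max_s|D_s|_\infty=\mathcal O(\delta)$. For a function $\zeta$ of the innovations, $\mathbb ED_s\zeta^{(s)}=0$, so

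$$\mathbb EV\zeta=\sum_s\mathbb ED_s\Delta_s\zeta.\tag{15}$$

Write $\varepsilon$ for the whole original sequence, and define
$$\mathcal DQ=\sum_s\mathbb E(\Delta_sQ|\varepsilon)\otimes D_s,\qquad R=\mathbb E_0\mathcal DV=\mathcal DV-\mathrm{Cov}(V).$$
By the Cauchy–Schwarz and Burkholder inequalities, $[Q]=\mathcal O(a)$ implies $[\mathcal DQ]=\mathcal O(a)$. Degrees remain $\preceq1$ under boundedly many products and applications of $\mathcal D$.

Call $Q$ *local* if it depends on boundedly many blocks $\mathcal B_r$. For local $Q$, only the $s$ in those blocks contribute to $\mathcal DQ$. For $s\in\mathcal B_r$ we have $D_s=n^{-1/2}\mathcal P_s(\xi_r+\xi_{r+1})$, with $\xi_0=\xi_{n+1}=0$. So $\mathcal DQ$ is again local, and the bound improves to $[\mathcal DQ]=\mathcal O(an^{-1/2})$.

Thus $R=\sum_rn^{-1/2}\mathbb E_0\mathcal D\xi_r$ is a sum of $n$ centered local tensors of norm $\mathcal O(1/n)$, with bounded dependence range in $r$. Rosenthal's inequality gives $[R]=\mathcal O(n^{-1/2})$.

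Let $\mathcal Q_0=\{1\}$ and $\mathcal Q_{\ell+1}=\{\mathcal DQ,\,Q\otimes R:Q\in\mathcal Q_\ell\}$. Suppose $Q\in\mathcal Q_\ell$ arises from $a$ multiplications by $R$ and $i=\ell-a$ applications of $\mathcal D$. Then $[Q]=\mathcal O(n^{-a/2})$. Also, $Q$ is a sum of $n^a$ local tensors of norm $\mathcal O(n^{-a-i/2})$, so $[Q]=\mathcal O(n^{-i/2})$. Therefore

$$Q\in\mathcal Q_\ell,\ \ell\le4N\quad\Longrightarrow\quad\text{order of }Q\le2\ell,\quad[Q]=\mathcal O(n^{-\ell/4}).\tag{16}$$

*Step 2: the test function.* Fix $b$ and put
$$h_v(x)=\mathbb P(x+N(0,\Omega)\le b),\qquad P_v(x)=\sum_{k=0}^{8N}\frac1{k!}\langle\mathbb E(x+\iota vG)^{\otimes k},\nabla^kh_0(0)\rangle,$$
where again $G\sim N(0,\Sigma_*)$. Let $g_v=h_v-P_v$. Then $\mathbb Eg_1(V)=\mathbb Eh_1(V)-\mathcal E_V(b)$. Since $P_0$ is the Taylor polynomial of $h_0$,

$$\partial_vg_v=-v\langle\Sigma_*,\nabla^2g_v\rangle,\qquad\nabla^kg_0(0)=0\quad(k\le8N).\tag{17}$$

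By (V3) and (3), there is $C_2$ such that $\mathcal A=\{\max_s|\Delta_sV|_\infty\le\Lambda^{C_2}\delta\}$ has probability at least $1-e^{-L}$. On the cube $|y|_\infty\le\Lambda^{C_2}\delta$ we have $[y]\preceq1$ by (V0). For large $C_1$ this cube lies in $\mathcal Y_{2L}$, because $|u|_\Omega\ge\epsilon|u|_2$.

Apply Lemma 5 to $h_v$ and to the coefficients of $P_v$. For $k\ge1$, it represents $\nabla^kg_v(vV-\cdot)$ on the cube by tensors $e_j\otimes u_2\otimes\cdots\otimes u_k$ with $u_l\in\mathcal U$. The mass is $\preceq\Xi_k$, where
$$\Xi_k=\sigma^{-k}(1_{\mathcal N}+e^{-L/4})+(1+[V])^{8N},\qquad\mathcal N=\big\{|\min_j(b_j-vV_j)/\omega_j|\le\sqrt{2L}\big\}.$$

Put $c=\sqrt{2L}\max_j\omega_j\preceq\sigma$. On $\mathcal N$, the inequality $vV\le b+c\mathbf 1$ holds and $vV\le b-2c\mathbf 1$ fails. For $v\ge1/2$, part (ii) gives $\mathbb P(\mathcal N)\preceq\sigma+\varrho$. For $v<1/2$ this bound is trivial. By (3),

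$$\zeta=\mathcal O(a)\quad\Longrightarrow\quad\mathbb E|\zeta|\Xi_k\preceq a\sigma^{-k}(\sigma+\varrho).\tag{18}$$

*Step 3: differential inequalities.* For $Q$ of order $k$ put $I_Q(v)=\mathbb E\langle Q,\nabla^kg_v(vV)\rangle$. By (17),
$$I_Q'=\mathbb E\langle Q\otimes V,\nabla^{k+1}g_v(vV)\rangle-vI_{Q\otimes\Sigma_*}.$$
Apply (15) to the first term. Then use $\Delta_s(QH)=(\Delta_sQ)H+Q\Delta_sH-\Delta_sQ\,\Delta_sH$ with $H=\nabla^{k+1}g_v(vV)$, followed by Taylor's formula. This gives

$$I_Q'=I_{\mathcal DQ}+vI_{Q\otimes R}+vI_{Q\otimes\beta}-E_1-E_2,\tag{19}$$

where, with $V_{s,x}=vV-xv\Delta_sV$,
$$E_1=v\int_0^1\sum_s\mathbb E\langle D_s\otimes\Delta_sQ\otimes\Delta_sV,\nabla^{k+2}g_v(V_{s,x})\rangle\,dx,$$
$$E_2=v^2\int_0^1(1-x)\sum_s\mathbb E\langle D_s\otimes Q\otimes(\Delta_sV)^{\otimes2},\nabla^{k+3}g_v(V_{s,x})\rangle\,dx.$$

Let $Q\in\mathcal Q_\ell$ with $\ell<4N$. On $\mathcal A$, one representation from Step 2 serves all $s$ and $x$. Pair its coordinate factor with $D_s$ and apply the Cauchy–Schwarz inequality in $s$. Before taking expectations, the two sums are then bounded, up to a power of $\Lambda$, by
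$$\max_s|D_s|_\infty\,\mathsf S(Q)\,\mathsf S(V)\,\Xi_{k+2}\qquad\text{and}\qquad\max_s|D_s|_\infty\,[Q]\,\mathsf S(V)^2\,\Xi_{k+3}.$$

On $\mathcal A^c$, apply Lemma 5 separately at each point $V_{s,x}$. Each of the at most $2T$ summands is $\mathcal O(\sigma^{-k-3})$. By (3), their total contribution is $\preceq Te^{-L}\sigma^{-k-3}\le\delta\sigma^{-k-2}$.

In $I_{Q\otimes\beta}$, pair the coordinate factor with the slots supplied by (V4). Now (18) and (19) give

$$|I_Q'|\preceq|I_{\mathcal DQ}|+|I_{Q\otimes R}|+\delta\sigma^{-2\ell-3}(\sigma+\varrho).\tag{20}$$

*Step 4: integration.* By (16) and (17), $I_Q(0)=0$ for $Q\in\mathcal Q_\ell$, $\ell\le4N$. For $Q\in\mathcal Q_{4N}$, (16) and (18) give $|I_Q|\preceq n^{-N}\sigma^{-8N}$.

Integrate (20) successively for $\ell=0,\ldots,4N-1$. The error at level $\ell$ receives the weight $(1-v)^\ell\le\sigma^{2\ell}$. The terms at level $4N$ receive the weight $(1-v)^{4N-1}$. Hence
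$$|\mathbb Eg_1(V)|\preceq\int_0^1\big\{(n^{-N}+\delta)\sigma^{-2}+\delta\varrho\,\sigma^{-3}\big\}\,dv\preceq n^{-N}+\delta+\delta\varrho/\epsilon.$$

Up to an error $2de^{-L}$, the indicator of $\{x\le b\}$ lies between the functions $h_1$ with thresholds $b\mp\epsilon\sqrt{2L}\,\mathbf 1$. Together with (ii), this yields
$$\varrho\le\Lambda^{C_3}(n^{-N}+\epsilon+\delta\varrho/\epsilon),$$
where $C_3$ does not depend on $C_1$. Take $C_1$ so large that $\Lambda^{C_3-C_1}\le1/2$ and solve for $\varrho$. □

### C. Moments and Cumulants of the Fourier Transforms

We return to the notation and reductions in the proof of Theorem 1, before any index is deleted. The bounds below pass to subvectors.

**Lemma 8.** *For the norm (6), $|e_j|_*\preceq1$, and $V,V^\circ,V^Z$ satisfy (V1)–(V4). The vector $\mu$ in the proof of Corollary 2 satisfies $|\mu|_\infty\preceq\sqrt n/B$ and $[\mu]\preceq\sqrt n\eta$.*

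*Proof.* Let $C^\circ=\mathrm{Cov}(y_1^\circ)$, and let $\Gamma_m$ be the autocovariance of $X_{t,m}$. For $\theta,\theta'\in\Theta\cup(-\Theta)$,
$$\mathbb EY_r(\theta)Y_{r'}(\theta')^H=\frac1{2\pi B}\sum_{|k|\le m}\Gamma_m(k)e^{-\iota k\theta}\sum_{s\in\mathcal B_{r'},\ s+k\in\mathcal B_r}e^{-\iota s(\theta-\theta')}.$$
The inner sum differs from $B\,1\{r=r',\theta=\theta'\}$ by at most $|k|$. By (5), we have entrywise

$$|\mathbb Ey_ry_{r'}^\top-1\{r=r'\}C^\circ|\preceq1/B.\tag{21}$$

By $m$-dependence, a fourth joint cumulant of coordinates of the $y_r$ is a sum of at most $CBm^3$ terms of size $\preceq B^{-2}$. It is therefore $\preceq1/B$.

Let $u$ be sparse. Then $U_u$ involves a set $I$ of at most $8L$ real coordinates, which come from at most $4L$ component series. The eigenvalues of $C^\circ_{II}$ are at least $\lambda/2$. Hence
$$\mathrm{Var}(u\cdot V^\circ)=2\,\mathrm{tr}\{(C^\circ U_u)^2\}\ge\lambda^2|U_u|_F^2/2,$$
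and (6) gives

$$|U_u|_F/B\le C\eta|u|_*.\tag{22}$$

Expand covariances of quadratic forms into second and fourth cumulants. Only pairs with $|r-r'|\le1$ contribute, so
$$|\mathrm{Cov}(V_j,u\cdot V)-\mathrm{Cov}(V_j^\circ,u\cdot V^\circ)|\preceq|U_u|_F/B.$$
The last two terms of (6) contribute $\preceq|U_u|_F/B+\delta^2|u_j|$ to $\Sigma_*(e_j,u)$. By (22), (V4) holds for all three vectors. Likewise, (21) gives $|u\cdot\mu|\preceq\sqrt n|U_u|_F/B$, which proves the bounds on $\mu$. The bound $|e_j|_*\preceq1$ follows from (5) and (6).

Put $|a|_\circ^2=a^\top C^\circ a+|a|_2^2/B$, and let $a$ have at most $8L$ nonzero entries. By (21), $\mathrm{Var}(a\cdot y_r)\preceq|a|_\circ^2$. One innovation affects at most $m+1$ summands of $y_r$, so

$$\Delta_s(a\cdot y_r),\ \mathcal P_s(a\cdot y_r)=\mathcal O(B^{-1/2}|a|_2).\tag{23}$$

The variables $\mathcal P_s(a\cdot y_r)$ are centered and $m$-dependent. They sum to $a\cdot y_r$, and their variances sum to its variance. Rosenthal's inequality gives

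$$a\cdot y_r=\mathcal O(|a|_\circ).\tag{24}$$

Diagonalize $U_u$ with respect to $|\cdot|_\circ$ on the coordinates $I$. This gives

$$U_u=\sum_{i\le8L}\gamma_ia_ia_i^\top,\qquad|a_i|_\circ=1,\qquad\sum_i|\gamma_i|\preceq|u|_*,\tag{25}$$

with each $a_i$ supported in $I$. The last bound holds because
$$\sum_i\gamma_i^2=\mathrm{tr}\{(C^\circ U_u)^2\}+2B^{-1}\mathrm{tr}(C^\circ U_u^2)+B^{-2}|U_u|_F^2\preceq|u|_*^2.$$
Now (24) and (25) prove (V2) for $V$. Condition (V1) holds with degree $2m+2$. Each innovation affects at most two of the $y_r$, so (23) and (24) give $\Delta_sV_j=\mathcal O((nB)^{-1/2})$. This proves (V3).

For $V^\circ$, realize $y_r^\circ=B^{-1/2}\sum_{s\in\mathcal B_r}\varepsilon_s$ with i.i.d. $N(0,C^\circ)$ innovations. Then (23) and (24) hold again, and the same argument applies. For $V^Z$, write $V^Z=T^{-1/2}\sum_{s=1}^T\varepsilon_s$ with i.i.d. Gaussian innovations. Conditions (V1)–(V3) are then immediate. □

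**Lemma 9.** *For $3\le k\le8N$, the tensor $\mathcal K_k(V)-\mathcal K_k(V^\circ)$ is $T^{-1/2}$-small.*

*Proof.* We first compare moments of the Fourier transforms. For these tensors, smallness refers to the norm $|\cdot|_\circ$ and to supports of size at most $8L$.

Fix $i\le16N$ and blocks $r_1,\ldots,r_i$. Put $z_l=a_l\cdot y_{r_l}$ and $z_l^\circ=a_l\cdot y^\circ_{r_l}$. Let $a_1$ be a coordinate vector, and let $|a_l|_\circ\le1$ for $l\ge2$. As in (15),
$$\mathbb E\prod_lz_l=\sum_s\mathbb E\Big[\mathcal P_sz_1\,\Delta_s\prod_{l\ge2}z_l\Big].$$

Expand $\Delta_s\prod z_l=\prod z_l-\prod(z_l-\Delta_sz_l)$. By (23), $\max_s|\mathcal P_sz_1|=\mathcal O(B^{-1/2})$. By (24) and Lemma 6, $z_l$ and $\sum_s(\Delta_sz_l)^2$ are $\mathcal O(1)$. So the terms containing at least two differences contribute $\preceq B^{-1/2}$.

Each remaining term contains a sum $\sum_s\mathcal P_sz_1\,\Delta_sz_l$, which has mean $\mathbb Ez_1z_l$. Its summands are $2m$-dependent, so its variance is at most
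$$(4m+1)\sum_s\mathbb E(\mathcal P_sz_1)^2(\Delta_sz_l)^2\preceq1/B.$$
Moreover, (21) gives $|\mathbb Ez_1z_l-\mathbb Ez_1^\circ z_l^\circ|\preceq|a_l|_2/B\le B^{-1/2}$. Thus
$$\Big|\mathbb E\prod_lz_l-\sum_{l\ge2}\mathbb E(z_1^\circ z_l^\circ)\,\mathbb E\prod_{l'\ne1,l}z_{l'}\Big|\preceq B^{-1/2}.$$
Gaussian moments satisfy this recursion exactly. By induction on $i$, the tensor $\mathbb E\bigotimes_ly_{r_l}-\mathbb E\bigotimes_ly^\circ_{r_l}$ is $B^{-1/2}$-small.

Joint moments of the quadratic forms $y_{r_l}^\top U_{u_l}y_{r_l}$ are contractions of these moment tensors with the matrices $U_{u_l}$. Consider one summand in the small decomposition, and suppose that its distinguished slot is contracted with $U_{u_l}$. Take $u_l=e_j$ and expand $U_j$ in coordinate vectors, which have $|\cdot|_\circ\preceq1$. Expand the other matrices by (25). This shows that the difference of the joint moments of the quadratic forms is $B^{-1/2}$-small with respect to $|\cdot|_*$.

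Cumulants are sums of products of such moments, each of norm $\preceq1$. Replacing one factor at a time shows that the differences of joint cumulants are also $B^{-1/2}$-small. By 1-dependence, only $O(n)$ tuples of blocks contribute to $\mathcal K_k(V)$ or $\mathcal K_k(V^\circ)$. Their difference is therefore $n^{1-k/2}B^{-1/2}$-small, and $n^{1-k/2}B^{-1/2}\le T^{-1/2}$. □
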